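# Mediation Analysis With Selection on Gains: Fractal Minimax Rates When a Binary and a Continuous Covariate Are Interacted With Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions of baseline covariates with random assignment can serve as instrumental variables for a confounded mediator. Small (2011) showed that this approach tolerates effects that vary across subjects, provided that the level of the mediator is independent of its effect. We determine the cost of relaxing this proviso in a basic setting. The outcome is bounded. The mediator is binary and follows a logistic threshold model in one binary and one bounded continuous covariate, with nonzero slopes in the latter, and the treatment raises its probability at every covariate value. Mean effects do not depend on the covariates, but the mediator's mean effect may be any function of the latent threshold with $q-1$ bounded derivatives. The baseline outcome is not modeled. The logistic coefficients and covariate ranges then determine a map of the circle, and a set of points whose orbits avoid a hole. If this set is empty, the average direct effect is not identified. Otherwise its minimax error from $N$ subjects is $N^{-q/(2q+1-d)+o(1)}$, where $d$ is the Hausdorff dimension of the set. Every $d\in[0,1]$ occurs, and one estimator attains the rate without knowing $d$.

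Keywords: Mediation Analysis, Instrumental Variables, Essential Heterogeneity, Minimax Lower Bounds.

## 1. Introduction

A randomized trial identifies the total effect of a treatment. Dividing that effect into a direct part and a mediated part is harder, because subjects choose their own level of the mediator. In the PROSPECT study (Bruce et al., 2004), an intervention reduced depression and also increased the use of antidepressants, and users may have differed from nonusers in unrecorded ways. Ten Have et al. (2007), Dunn and Bentall (2007) and Albert (2008) dealt with such confounding by using baseline covariates interacted with random assignment as instrumental variables (IVs).

Small (2011) extended this approach to effects that vary across subjects. Besides a relevance condition, he required that the average effects not depend on the covariates, and that a subject's level of the mediator be independent of its effect on that subject. The last condition rules out *selection on gains*. It fails, for example, if the patients who would benefit most from antidepressants are the most willing to take them. Later work on these instruments retains a version of the condition (Reardon and Raudenbush, 2013; Zheng and Zhou, 2015; Faleh, Morelli and Brandt, 2026).

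Selection on gains is usually described by the threshold model of Heckman and Vytlacil (2005). Methods that allow for it rely on something that a mediation study may lack:

- an instrument with no direct effect (Brinch, Mogstad and Wiswall, 2017; Frölich and Huber, 2017);
- a stratum in which the instrument does not change selection (Bruneel-Zupanc and Beyhum, 2024); or
- a linear model for the potential outcomes (Pan et al., 2024).

We ask what the interactions can deliver with none of these. We consider a binary mediator, a bounded outcome, and a logistic first stage in one binary and one continuous covariate, under the assumptions of Section 3. There are two contributions. First, we reduce the minimax error for the direct effect to a modulus of continuity, and give an estimator that attains it with an estimated first stage. Second, we find the exponent of this modulus for every first stage in our model. The direct effect may be unidentified, estimable at the rate $N^{-1/2}$, or estimable only at a rate set by the dimension of a fractal. For example, let $G$ be a fair coin, let $W$ be independent and uniform on $[-2,1/2]$, and let the log odds of the mediator be $W$ under control and $(2+W+G)/3$ under treatment. Under Small's conditions the rate is $N^{-1/2}$. With selection on gains, and no smoothness imposed, the best possible rate is exactly

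$$N^{-1/(3-\log 2/\log 3)}\approx N^{-0.422}.$$

Iterating a first stage map to prove identification is an idea of Torgovitsky (2015) and D'Haultfœuille and Février (2015), who work with valid instruments. Khan and Tamer (2010) showed how thin supports slow down estimation. Here the covariate densities and mediator probabilities are bounded away from zero, and the thin set is produced by the iteration itself.

Sections 2 and 3 give the notation and the model, and Section 4 reviews the IV approach. Section 5 treats the minimax error. Section 6 derives the rates and gives examples, and Section 7 concludes.

## 2. Setup and Notation

We observe $(Y_i,R_i,M_i,X_i)$ for $N$ iid subjects. The assignment $R_i\in\{0,1\}$ is a fair coin, independent of the covariates and of all latent and potential variables. The potential mediators $M_i^{(r)}$ lie in $\{0,1\}$ and the potential outcomes $Y_i^{(r,m)}$ lie in $[0,1]$. We have $M_i=M_i^{(R_i)}$ and $Y_i=Y_i^{(R_i,M_i)}$.

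The covariates are $X=(W,G)$, where $G$ takes the values $0$ and $1$ with positive probability. Given $G=g$, the variable $W$ is supported on a compact interval, on which its density is bounded above and away from zero.

We write $F$ for the standard logistic distribution function and $\|\cdot\|$ for the $L^2$ norm under the law of $X$. The letter $C$ denotes positive constants that may change from line to line and may depend on the design and on other fixed quantities. The relation $a\asymp b$ means $b/C\le a\le Cb$.

## 3. Model

As in Small (2011), let

$$Y_i^{(r,m)}=Y_i^{(0,0)}+\theta_{M_i}m+\theta_{R_i}r. \tag{1}$$

Our target is the average direct effect $\theta_R=E(\theta_{R_i})$. The average mediated effect is the total effect minus $\theta_R$. We assume the following throughout.

**(SG-A1)** $M_i^{(r)}=1\{U_i\le s_r(X_i)\}$, where $U_i\sim F$ is independent of $X_i$ and

$$s_r(X)=\alpha_r+\beta_rW+\gamma_rG .$$

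Moreover $\beta_0\beta_1\ne0$, and $s_1>s_0$ on the support of $X$.

**(SG-A2)** $E(\theta_{R_i}\mid X_i)=\theta_R$ and $E(\theta_{M_i}\mid U_i,X_i)=\psi(U_i)$ for an unknown function $\psi$.

**(SG-A3)** For a given integer $q\geq1$, $\psi$ lies in the class $\Psi_q$ of measurable functions that, together with their first $q-1$ derivatives, are bounded by one in absolute value.

Under (SG-A1), $M$ follows a logistic regression on $R$, $X$ and $R\times X$. Assumption (SG-A2) implies Small's condition that the average effects not depend on $X$. It permits selection on gains, with the same pattern $\psi$ at every covariate value. For $q=1$, (SG-A3) holds automatically. We do not restrict the dependence of $Y^{(0,0)}$ on $(U,X)$.

We call the law of $X$ together with the six logistic coefficients the *design*. For a fixed design, the minimax error is

$$\mathcal R_N=\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta_R|,$$

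where the supremum is over all populations with that design that satisfy the assumptions above.

## 4. Review of the Instrumental Variables Approach

Put $Z=2(2R-1)Y$, $K(s)=\int_{-\infty}^s\psi\,dF$ and $D_\psi=K(s_1)-K(s_0)$. By randomization and (1), the total effect at $X$ is

$$\Delta(X)=E(Z\mid X)=\theta_R+D_\psi(X). \tag{2}$$

Small's assumption (IV-A3) is that $M_i$ is independent of $\theta_{M_i}$ given $R_i$ and $X_i$. With $\theta_M=E(\theta_{M_i})$, it turns (2) into

$$\Delta=\theta_R+\theta_M\{F(s_1)-F(s_0)\}.$$

Multiplying by $(1,X)$ and taking expectations gives the moment equations behind two stage least squares. They determine $\theta_R$ at the rate $N^{-1/2}$ whenever $X$ is correlated with $F(s_1)-F(s_0)$. Small also takes $E(Y^{(0,0)}\mid X)$ to be linear. The argument just given does not need this, and we do not assume it.

Without (IV-A3), the question is how closely $D_\psi$ can imitate a constant.

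## 5. Minimax Error for the Direct Effect

Define

$$\omega(\delta)=\sup\{\theta\ge0:\ \|\theta+D_\psi\|\le\delta\ \text{ for some }\psi\in\Psi_q\}.$$

Then $\delta\le\omega(\delta)\le1+\delta$ and $\omega(2\delta)\le2\omega(\delta)$. The use of such a modulus, and of weights that minimize worst case error, follows Donoho (1994).

Our estimator splits the sample. On the first $\lfloor N/2\rfloor$ subjects, fit the logistic regression by maximum likelihood over a fixed ball containing the true coefficients. Let $\hat D_\psi$ be $D_\psi$ at the fitted coefficients. On the other $n=\lceil N/2\rceil$ subjects, choose weights $\hat v$ that minimize

$$\hat\Phi(v)=\sup_{\psi\in\Psi_q}\Big|\sum_i v_i\hat D_\psi(X_i)\Big|+\Big(\sum_i v_i^2\Big)^{1/2}\quad\text{subject to }\sum_i v_i=1 .$$

Let $\hat\theta_R$ be $\sum_i\hat v_iZ_i$ truncated to $[-1,1]$.

**Proposition 1:** Under (SG-A1)–(SG-A3), $\mathcal R_N\asymp\omega(N^{-1/2})$, and $\hat\theta_R$ attains this order. If $\omega(0)>0$, then $\theta_R$ is not identified. The lower bound and the failure of identification hold even if the outcome is binary and $(\theta_{R_i},\theta_{M_i},U_i)$ is independent of $X_i$.

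**Proof:** *Lower bound.* Take a pair that is feasible for $\omega(N^{-1/2})$, multiply it by a small constant $t\le1/12$, and call the result $(\theta,\psi)$. Then $\theta+|\psi|\le3t\le 1/4$, and $\Delta=\theta+D_\psi$ satisfies $\|\Delta\|\le tN^{-1/2}$.

Given $U_i$, and independently of $X_i$, let $(\theta_{R_i},\theta_{M_i})$ equal $(1,0)$ with probability $\theta$, equal $(0,\operatorname{sign}\psi(U_i))$ with probability $|\psi(U_i)|$, and equal $(0,0)$ otherwise. In the first two cases put $Y_i^{(0,0)}=1\{\theta_{M_i}=-1\}$. In the last case let $Y_i^{(0,0)}$ be Bernoulli. All potential outcomes are then binary. By choice of the Bernoulli probability, $E(Y^{(0,0)}\mid U,X)$ can be any function with values in $[1/4,3/4]$.

Make $E(Y^{(0,0)}\mid U,X)-1/2$ constant in $U$ on each of the sets $\{U\le s_0\}$, $\{s_0<U\le s_1\}$ and $\{U>s_1\}$, with integrals against $F$ equal to

$$-K(s_0),\qquad \theta\{1-F(s_1)\},\qquad-\theta\{1-F(s_1)\}.$$

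This is possible for small $t$, because the three sets have probabilities bounded away from zero. Adding the effects in (1) gives

$$E\big[(Y-\tfrac12)1\{M=m\}\mid R=r,X\big]=\begin{cases}\Delta(X),& r=m=1,\\ 0,&\text{otherwise.}\end{cases}$$

Compare this population with one in which all effects vanish and $Y$ is an independent fair coin. The direct effects differ by $\theta$. The $\chi^2$ divergence for one subject is $2E\{\Delta^2/F(s_1)\}\le Ct^2/N$. For small $t$, the laws of the two samples are therefore within $1/2$ in total variation, and the two point bound gives $\mathcal R_N\ge\theta/4$. If $\|\Delta\|=0$, the observed laws coincide.

*Upper bound.* Let $\eta$ be the vector of logistic coefficients. Except on an event of probability $O(1/N)$, the sample Gram matrix of the logistic regression is at least half its expectation. The average log likelihood is then uniformly strongly concave on the ball, so $|\hat\eta-\eta|$ is at most $C$ times the norm of the average score. Hence $E|\hat\eta-\eta|^2\le C/N$.

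Let $\Phi$ be $\hat\Phi$ at the true coefficients. We have $|\hat D_\psi-D_\psi|\le C|\hat\eta-\eta|$ and $\sum|v_i|\le(n\sum v_i^2)^{1/2}$. So $\Phi$ and $\hat\Phi$ are within a factor $\Gamma=1+C\sqrt n\,|\hat\eta-\eta|$ of each other.

Condition on the first half of the sample and on the covariates of the second. By (2) and $|Z|\le2$, the mean absolute error is at most $2\Phi(\hat v)\le2\Gamma^2\min_v\Phi(v)$. It is also at most $2$. Since $\Gamma$ is independent of the second half and $E\Gamma^2\le C$,

$$E|\hat\theta_R-\theta_R|\le C\,E\min\{1,\min_v\Phi(v)\}. \tag{3}$$

Let $\delta=n^{-1/2}$. The set $\{D_\psi+\zeta:\psi\in\Psi_q,\ \|\zeta\|\le\delta\}$ is convex and symmetric and has nonempty interior. The constant function $\omega(\delta)$ is not an interior point. By the separating hyperplane theorem, there is a nonzero $w\in L^2$ with

$$\sup_\psi|E(wD_\psi)|+\delta\|w\|\le\omega(\delta)\,E(w). \tag{4}$$

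Thus $E(w)>0$, and we may take $E(w)=1$. By Chebyshev's inequality, the event $\sum_j w(X_j)<n/2$ has probability at most $\min\{1,4\omega(\delta)^2\}\le2\omega(\delta)$.

Off this event, use $v_i=w(X_i)/\sum_jw(X_j)$. With $\xi_i(u)=w(X_i)1\{s_0(X_i)<u\le s_1(X_i)\}$, the bound $|\psi|\le1$ gives

$$\frac{\Phi(v)}2\le\sup_\psi|E(wD_\psi)|+\int\Big|\frac1n\sum_i\xi_i(u)-E\xi_1(u)\Big|\,dF(u)+\frac1n\Big(\sum_iw(X_i)^2\Big)^{1/2}.$$

Each of the last two terms has expectation at most $\delta\|w\|$. By (4), the right side of (3) is at most $C\omega(\delta)\le C\omega(N^{-1/2})$. $\Box$

## 6. Rates of Convergence

We now compute $\omega$. Replacing $(s_0,s_1)$ by $(-s_1,-s_0)$ and $\psi(u)$ by $\psi(-u)$ leaves $\omega$ unchanged. We make this replacement if necessary, so that

$$B=|\beta_0/\beta_1|\ge1 .$$

Let $I_g$ be the range of $s_0$ in the group $G=g$. In that group $s_1=T_g(s_0)$, where $T_g$ is affine with slope $\beta_1/\beta_0$. The two maps satisfy $T_1(s)=T_0(s+c)$ with $c=\gamma_1\beta_0/\beta_1-\gamma_0$. We label the groups so that $c\ge0$. Write

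$$\Delta_g(s)=\theta+K(T_gs)-K(s),\qquad s\in I_g,$$

so that $\|\theta+D_\psi\|^2\asymp\sum_g\int_{I_g}\Delta_g^2$. Comparing subjects from the two groups who have the same $s_1$ removes the direct effect:

$$K(t+c)-K(t)=\Delta_1(t)-\Delta_0(t+c),\qquad t\in J=I_1\cap(I_0-c). \tag{5}$$

This suggests working modulo $c$. If $c=0$ or $J$ is empty, put $\Lambda=\emptyset$ and $\kappa=0$. Otherwise define

$$Q=[\min J,\ \max J+c],\qquad O=Q\cap\{T_0(I_0\cap Q)\cup T_1(I_1\cap Q)\},\qquad\kappa=|O|/c .$$

Both images contain $T_1(J)$, so $O$ is a compact interval, possibly empty. The number $\kappa$ measures, in units of $c$, the overlap between the log odds reached in the two arms. Let

$$\Lambda_0=O,\qquad\Lambda_{k+1}=\{y\in O:\ T_0^{-1}y\in\Lambda_k+c\mathbb Z\},\qquad\Lambda=\bigcap_k\Lambda_k .$$

The sets $\Lambda_k$ are compact and decreasing. If $\kappa\ge1$, then $\Lambda=O$. If $\kappa<1$, then $O$ is an arc of the circle $\mathbb R/c\mathbb Z$, and $\Lambda$ consists of the points that never leave this arc when $T_0^{-1}$ is iterated modulo $c$.

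**Proposition 2:** Under (SG-A1)–(SG-A3), the following hold.

(a) If $\Lambda$ is empty, then $\theta_R$ is not identified and $\mathcal R_N$ is bounded away from zero.

(b) If $\Lambda$ is nonempty and has Hausdorff dimension $d$, then $\mathcal R_N=N^{-q/(2q+1-d)+o(1)}$.

(c) If $\kappa\ge1$, then $\mathcal R_N\asymp N^{-1/2}$. If $B>1$ and $0<\kappa<1$, then

$$\mathcal R_N\ge C^{-1}N^{-q/(2q+1-d^*)},\qquad d^*=\frac{\log\{1+(B-1)\kappa\}}{\log B}<1 .$$

In particular, when $B>1$ the rate $N^{-1/2}$ is attainable if and only if $\kappa\ge1$.

**Proof:** The case in which $c=0$ or $J$ is empty is handled in (iii), and is excluded elsewhere.

If $\kappa<1$, define $f:\Lambda_1\to O$ by $f(y)=T_0^{-1}y-jc$, where $j$ is the unique integer that places this point in $O$. Then $\Lambda_k$ is the domain of $f^k$. Grouping its points by the $k$ integers used splits it into disjoint closed intervals, possibly single points, which we call $k$-cylinders. On each of them $f^k$ is affine with slope $\pm B^k$. Their number $L_k$ satisfies $L_{k+l}\le L_kL_l$. If $\kappa\geq1$, define $f$ in the same way, as a map into itself of a half open subinterval of $O$ of length $c$.

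Say that a measure $\mu$ has *exponent* $e\in[0,1]$ if $\mu(I)\le C|I|^e$ for all intervals $I$ of positive length. We will establish five statements, in which $\delta$ is small.

(i) If $f$ has an invariant probability measure with exponent $e$, then $\omega(\delta)\le C\delta^{2q/(2q+1-e)}$.

(ii) If $B>1$, $\kappa<1$ and $L_k\le CB^{ek}$ for some $e\in(0,1)$, then $\omega(\delta)\ge C^{-1}\delta^{2q/(2q+1-e)}$.

(iii) If $\Lambda$ is empty, then $\omega(0)>0$.

(iv) If $B>1$, $\kappa<1$ and $\Lambda$ is nonempty, then $L_k^{1/k}\to B^d$. Moreover $f$ has an invariant probability measure with exponent $e$, for $e=0$ and for each $e\in(0,d)$.

(v) If $\kappa<1$, then $(1-\kappa)L_k\le\{1+(B-1)\kappa\}^k$.

*For (i),* let $y$ be in the domain of $f$. Then $y=T_gs$ for some $g$ and some $s\in I_g\cap Q$, and

$$\theta+K(y)-K(f(y))=\Delta_g(s)+K(s)-K(f(y)).$$

The points $s$ and $f(y)$ lie in $Q$, and both are congruent to $T_0^{-1}y$ modulo $c$. Whenever $t$ and $t+c$ lie in $Q$, we have $t\in J$. So $K(s)-K(f(y))$ telescopes by (5), and

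$$|\theta+K(y)-K(f(y))|\le2\sum_g\ \sum_{s\in I_g\cap(T_0^{-1}y+c\mathbb Z)}|\Delta_g(s)| .$$

Integrating against the invariant measure cancels the terms in $K$. By the Cauchy–Schwarz inequality, $\theta^2\le C\sum_g\int_{I_g}\Delta_g^2\,d\nu$. Here $\nu$ is a finite sum of affine images of the invariant measure, so it has exponent $e$.

Partition $I_g$ into intervals $I$ with lengths between $h/2$ and $h$. On each of them, $\Delta_g$ is within $Ch^q$ of a polynomial of degree less than $q$. By equivalence of norms on such polynomials,

$$\sup_I\Delta_g^2\le Ch^{2q}+Ch^{-1}\int_I\Delta_g^2 .$$

Multiplying by $\nu(I)$ and summing gives $\theta^2\le Ch^{2q}+Ch^{e-1}\|\theta+D_\psi\|^2$. The choice $h=\delta^{2/(2q+1-e)}$ proves (i).

*For (ii),* we first construct a step function that nearly solves $K(T_gs)-K(s)=1$. This construction needs only $\kappa<1$. For $s\in I_g$, call $T_gs$ a child of $s$, and $s$ a parent of $T_gs$. By (SG-A1) and compactness, a child exceeds its parent by at least a fixed positive amount. Chains of parents and children therefore have bounded length. We use two further facts.

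- If a point has two distinct parents, they are $t$ and $t+c$ with $t\in J$. Both lie in $Q$.
- A point below $Q$ has at most one child, because $\min Q=\max(\min I_1,\min I_0-c)$.

Given a $c$-periodic function $\phi$, keep its values on $Q$ and assign values elsewhere recursively. A point below $Q$ whose child is not above $Q$ receives the child's value minus one. A point above $Q$ that has a parent receives the parent's value plus one. All other points outside $Q$ receive zero. The two facts make this unambiguous. The value at a child now exceeds the value at its parent by one, except possibly when both lie in $Q$. In that case the child $y$ lies in $O$, and the difference is $\phi(y)-\phi(T_0^{-1}y)$.

The recursion has bounded depth, so the extended function has the form $S+\phi\circ\pi$, with $S$ and $\pi$ not depending on $\phi$. Here $S$ is a compactly supported step function. The map $\pi$ takes finitely many bounded intervals into $Q$, by an invertible affine map on each, and $\phi\circ\pi$ is read as zero elsewhere.

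Take $\phi=\sum_{j=0}^{k-1}1_{\Lambda_j+c\mathbb Z}$. Since $|O|<c$, we have for $y\in O$

$$\phi(y)-\phi(T_0^{-1}y)=\sum_{j=0}^{k-1}\{1_{\Lambda_j}(y)-1_{\Lambda_{j+1}}(y)\}=1-1_{\Lambda_k}(y).$$

The extension is $K_k=S+\sum_{j<k}\chi_j$, where $\chi_j$ is the indicator of at most $CL_j$ intervals in a fixed bounded set. It satisfies

$$|K_k(T_gs)-K_k(s)-1|\le1_{\Lambda_k}(T_gs),\qquad s\in I_g. \tag{6}$$

Now assume the hypotheses of (ii). Put $\rho=B^e$, fix $\sigma\in(1,\rho)$, and let $h_j=B^{-k}\sigma^{k-j}\le1$. Using a smooth compactly supported probability kernel, convolve $\chi_j$ at bandwidth $h_j$ and $S$ at bandwidth $h_0$. Let $\tilde K$ be the sum of the results. Its derivatives of orders $1,\dots,q$ are bounded by $C\sum_jh_j^{-q}\le CB^{kq}$. Also

$$\|\tilde K-K_k\|_{L^2(\mathbb R)}\le C\sum_{j<k}(\rho^jh_j)^{1/2}=C(\rho/B)^{k/2}\sum_{j<k}(\sigma/\rho)^{(k-j)/2}\le C(\rho/B)^{k/2}.$$

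The support of $\tilde K$ lies in a fixed compact set. So $\psi=-\theta\tilde K'/F'$ belongs to $\Psi_q$ when $\theta$ is a sufficiently small constant times $B^{-kq}$, and for this $\psi$ we have $K=-\theta\tilde K$. The set $\Lambda_k$ has length at most $cL_kB^{-k}\le C(\rho/B)^k$, and $s_0(X)$ and $s_1(X)$ have bounded densities. Hence (6) gives

$$\|\theta+D_\psi\|\le C\theta(\rho/B)^{k/2}\le CB^{-k(2q+1-e)/2}.$$

Taking the least $k$ for which the right side is at most $\delta$ proves (ii).

*For (iii),* enlarge each $I_g$ by $\epsilon$ at both ends, keeping $T_gs>s$. We claim that, for small $\epsilon$, some compactly supported step function $K_*$ satisfies $K_*(T_gs)=K_*(s)+1$ on the enlarged intervals.

If $c=0$ or $J$ is empty, the same is true after a small enlargement. Every point then has at most one parent, and we let $K_*(s)$ be the number of ancestors of $s$. Otherwise, by compactness, some $\Lambda_k$ is empty. As $\epsilon\downarrow0$, the enlarged versions of $J$, $Q$, $O$ and $\Lambda_k$ are compact sets that decrease to the original ones. So the enlarged $\Lambda_k$ is empty for small $\epsilon$, which also forces the enlarged $\kappa$ to be less than one. By (6), the function $K_k$ of the enlarged system proves the claim.

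It remains to smooth $K_*$ without disturbing the equation. Let $H$ be smooth and odd, with $H(t)=1/2$ for $t\ge1$. At each discontinuity $x$ of $K_*$, let $a_x$ be the average of the one sided limits, and let $b_x$ be the right limit minus the left. On the window $|s-x|\le h_x=hB^{-a_x}$, replace $K_*(s)$ by

$$a_x+b_xH\{(s-x)/h_x\}.$$

For small $h$ the windows are disjoint, and the resulting function $\tilde K$ is smooth.

In a neighborhood of $I_g$, a point $x$ is a discontinuity exactly when $T_gx$ is. Then $a_{T_gx}=a_x+1$ and $b_{T_gx}=\pm b_x$, with the sign of the slope of $T_g$. Thus $T_g$ carries the window at $x$ onto the window at $T_gx$. Since $H$ is odd, $\tilde K(T_gs)=\tilde K(s)+1$ on all of $I_g$ when $h$ is small. For small $\theta>0$, the function $\psi=-\theta\tilde K'/F'$ lies in $\Psi_q$ and gives $\theta+D_\psi=0$. This proves (iii).

*For (iv),* submultiplicativity gives $L_k^{1/k}\to B^{d_0}$ for some $d_0\ge0$. Covering $\Lambda$ by cylinders shows that $d\le d_0$. The map $f$ is continuous on the compact invariant set $\Lambda$, so it has an invariant probability measure. Every probability measure has exponent zero.

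It now suffices to find, for each $e\in(0,d_0)$, an invariant probability measure on $\Lambda$ with exponent $e$. The mass distribution principle then gives $d\ge d_0$. Dimension formulas of this kind are known (Raith, 1989). To obtain the uniform bound on the measure, we use the horseshoe argument of Misiurewicz and Szlenk (1980).

Choose $p$ with $\tau=B^{d_0p}>2$. A $kp$-cylinder corresponds to an itinerary $(A_0,\dots,A_{k-1})$ of $p$-cylinders under $f^p$. Let $\ell_k(A)$ count the itineraries of length $k$ that start with $A$. By the *growth* of a sequence we mean the limit superior of its $k$th roots. Let $\mathcal E$ be the set of $p$-cylinders $A$ for which $\ell_k(A)$ has growth $\tau$. This set is nonempty.

Fix $A\in\mathcal E$, and let $a_k$ count the itineraries from $A$ that use only members of $\mathcal E$. Splitting at the first symbol outside $\mathcal E$ gives

$$\ell_k(A)\le a_k+\sum_{j=1}^{k-1}a_j\sum_{A'\notin\mathcal E}\ell_{k-j}(A').$$

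Therefore $a_k$ has growth $\tau$. Let $b_k(A,A')$ count the $kp$-cylinders in $A$ whose image under $f^{kp}$ contains $A'$. An interval contains all but at most two of the $p$-cylinders that it meets, so

$$a_{k+1}\le2a_k+\sum_{A'\in\mathcal E}b_k(A,A').$$

As $\tau>2$, there is an $A'\in\mathcal E$ for which $b_k(A,A')$ has growth $\tau$.

The resulting map $A\mapsto A'$ of the finite set $\mathcal E$ has a cycle. For each arrow of the cycle, choose $k$ with $b_k(A,A')\ge B^{ekp}$, and compose around the cycle. We obtain an interval $V$, an integer $l\geq 1$, and at least $B^{el}$ disjoint closed subintervals of $V$, each mapped affinely onto $V$ by $f^l$.

The self-similar measure that gives these subintervals equal weight is $f^l$-invariant and is supported on $\Lambda$. Its intervals of generation $j$ are disjoint, have length $|V|B^{-lj}$, and have mass at most $B^{-elj}$. It therefore has exponent $e$. The average of its images under $f^0,\dots,f^{l-1}$ is $f$-invariant and also has exponent $e$. This proves (iv).

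*For (v),* measure lengths in units of $c$. Let the image $V$ of a $k$-cylinder under $f^k$ have length $v\le\kappa$. The $(k+1)$-cylinders inside this cylinder correspond to the translates of $O$ that meet $T_0^{-1}V$. Let $v_1,v_2,\dots$ be the lengths of their images. Consecutive translates are separated by gaps of length $1-\kappa$, so

$$\sum_i(v_i+1-\kappa)\le Bv+1-\kappa\le\{1+(B-1)\kappa\}(v+1-\kappa).$$

The last two expressions differ by $(B-1)(1-\kappa)(\kappa-v)\ge0$. The sum of $v+1-\kappa$ over all $k$-cylinders is at most one for $k=0$, so induction proves (v).

We now combine these statements with Proposition 1. Part (a) follows from (iii).

Suppose that $\kappa\ge1$, so that $d=1$. If $B=1$, then $f$ preserves Lebesgue measure. If $B>1$, we use the theorem of Lasota and Yorke (1973): a piecewise $C^2$ interval map with finitely many pieces and $\inf|f'|>1$ has an invariant probability density of bounded variation. In both cases (i) applies with $e=1$. Together with $\omega(\delta)\ge\delta$, it gives $\mathcal R_N\asymp N^{-1/2}$.

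Suppose that $\kappa<1$ and $B>1$. Statements (ii) and (v) give the lower bound in (c). If $\Lambda$ is nonempty, then $d<1$ by (iv) and (v). Apply (ii) with $e\downarrow d$. Apply (i) with $e\uparrow d$, or with $e=0$ if $d=0$. This gives (b).

Finally, suppose that $\kappa<1$, $B=1$ and $\Lambda$ is nonempty. Then $f$ is the restriction of a rotation or reflection of the circle. An irrational rotation would leave the arc $O$. So this isometry has some finite order $k$, and $\Lambda=\Lambda_k$ is a finite union of intervals and points.

If $\Lambda$ has positive length, then $d=1$, and (i) applies to the uniform measure on $\Lambda$. Otherwise $\Lambda$ is finite and $d=0$. The right side of (6) then vanishes almost everywhere. Convolving $K_k$ at a single bandwidth $h$ gives $\theta\asymp h^q$ with $\|\theta+D_\psi\|\le Ch^{q+1/2}$. This matches (i) with $e=0$ and completes the proof of (b). $\Box$

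### 6.1 Examples

Let $G$ be a fair coin, let $W$ be independent and uniform on $[-2,z]$, and let

$$s_0=W,\qquad s_1=(2+W+G)/B,\qquad B>2,\quad -1\le z<2/(B-1). \tag{7}$$

Then (SG-A1) holds. The treatment's effect on the mediator is strictly larger when $G=1$, so under (IV-A3) the rate would be $N^{-1/2}$. We have $c=1$ and $Q=[-2,z]$. For $z<0$ the set $O$ is empty. For $z\geq0$ we have $O=[0,z]$ and $\kappa=z$, and $f$ is multiplication by $B$ modulo one. Thus the rate $N^{-1/2}$ survives selection on gains exactly when $z\ge1$, which (7) permits if $B<3$.

*Exact rates.* Take $z=1/(B-1)$. Then $f$ has two branches, on $[0,z/B]$ and $[1/B,z]$, and each maps onto $O$. Hence $L_k=2^k$, and the self-similar measure with equal weights has exponent $d=\log2/\log B$. Statements (i) and (ii) both apply with $e=d$, so

$$\mathcal R_N\asymp N^{-q/(2q+1-\log2/\log B)}. \tag{8}$$

Every $d\in(0,1)$ occurs in this way. Moreover $d=d^*$ here. So for each $\kappa\in(0,1)$, the lower bound in Proposition 2(c) is attained at $B=1+1/\kappa$.

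The example in the introduction has $B=3$ and $z=1/2$, and $\Lambda$ is the middle thirds Cantor set scaled by one half. The probability of the mediator runs from 12% to 62% under control and from 50% to 76% under treatment. The odds ratio runs from 1.4 to 10.3, while Small (2011) reports 6.7 for PROSPECT.

This behavior does not require special coefficients. Take $B=3$ and widen the range of $W$ to $[-2-\epsilon,1/2+\epsilon]$. Then $O=[-\epsilon/3,1/2+\epsilon]$ and $T_0^{-1}O+2=[-\epsilon,3/2+3\epsilon]$. For small $\epsilon>0$, the latter interval contains $O$ and $O+1$ in its interior and misses the other integer translates of $O$. This configuration of two full branches persists under small changes in all six coefficients and in the endpoints of the ranges. So (8) holds on an open set of these parameters.

*Changing the covariate range.* Table 1 fixes $B=3$ in (7) and varies $z$. Since $f$ shifts ternary digits, $\Lambda$ is described in each row, up to a countable set, by a rule on those digits. Its dimension is $\log\rho/\log3$, where $\rho$ is the growth rate of the number of allowed strings.

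| $z$ | Ternary digits of points in $\Lambda$ | $\rho$ | $d$ | Exponent $1/(3-d)$ |
|---|---|---|---|---|
| $[-1,0)$ | $\Lambda$ is empty | | | not identified |
| $[0,1/3]$ | only 0 | $1$ | 0 | 0.333 |
| $[3/8,4/9]$ | no 2 and no 11 | $(1+\sqrt5)/2$ | 0.438 | 0.390 |
| $[1/2,2/3]$ | no 2 | $2$ | 0.631 | 0.422 |
| $[3/4,7/9]$ | no 21 and no 22 | $1+\sqrt2$ | 0.802 | 0.455 |
| $[7/8,8/9]$ | no 22 | $1+\sqrt3$ | 0.915 | 0.480 |

Table 1: Minimax exponent for the direct effect in design (7) with $B=3$ and $q=1$.

Urbański (1986) studied the points whose orbits under an expanding circle map avoid an arc adjoining a fixed point. For the tripling map, his results show that the dimension of this set is a devil's staircase in the length of the arc: it is continuous, monotone and locally constant almost everywhere. By Proposition 2, the minimax exponent is a devil's staircase in $z\in[0,1)$.

*Equal slopes.* Suppose that $\beta_0=\beta_1$, and that $s_0$ ranges over the same interval of length $\ell$ in both groups. Let $0<\lambda_0<\lambda_1$ be the treatment's log odds ratios in the two groups. Then $c=\lambda_1-\lambda_0$, and $\kappa\ge1$ exactly when $\ell\ge\lambda_1$. In that case the rate is $N^{-1/2}$. If $\ell<\lambda_1$ and $\lambda_0/\lambda_1$ is irrational, then $\Lambda$ is empty and $\theta_R$ is not identified. For almost all such designs, therefore, the continuous covariate must move the log odds of the mediator at least as much as the treatment does.

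## 7. Discussion

We have measured what is lost when interaction instruments are used without assuming that the mediator is independent of its effect. In our model, selection on gains costs only a constant factor when $\kappa\ge1$. For other designs it costs a power of $N$, or identification itself, and no estimator can avoid the loss.

Neither of the checks in Small (2011) addresses this loss. The instruments are relevant in every design in (7), including those where $\theta_R$ is not identified, so a large first stage $F$ statistic is no protection. The sensitivity analysis varies the dependence of the average effects on $X$, and there is no such dependence in the populations that we construct.

Our results have limits. The lower bounds use the freedom to choose $E(Y^{(0,0)}\mid X)$, so they do not cover methods that obtain identification from an exactly linear baseline. The classification concerns one binary and one continuous covariate with linear indices. Both PROSPECT covariates in Small's analysis are discrete, so Section 6.1 illustrates the theory and does not reanalyze that trial. Finally, we have removed the $o(1)$ in Proposition 2(b) when $\kappa\geq 1$, when $B=1$, and for designs with two full branches, but not in general.
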